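# Gradient Descent on a Fourier Critic Is Implicitly Pessimistic under Centering and a Large Reward Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) methods with partial-coverage guarantees usually impose pessimism through a bonus, an ensemble or a regularizer. Kernel Value Regression suggests that a Fourier output layer could supply it instead. We prove that it can, through the learning of its frequencies.

Consider a Fourier layer on fixed, centered features, with symmetric initialization and large bandwidth. Train it by full-batch gradient descent on the plain squared loss, after an affine transformation of the targets with a polynomially large shift. We show that its output is, up to a small uniform error, the least-squares fit *minus a quadratic penalty on the component of the query outside the span of the data*. With one extra input coordinate per training sample, the penalty is comparable to the ridge posterior variance.

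In $d$-dimensional linear MDPs with $N$ i.i.d. transitions, clipped fitted Q-iteration with this one network competes with every policy of coverage coefficient at most a chosen $\bar C$, at rate $\tilde O\big((1-\gamma)^{-2}d\sqrt{\bar C/N}\big)$. Conversely, greedy kernel regression with any data-independent kernel, ridge and reward shift has constant loss on a three-dimensional fixed-design problem that this network solves.

## 1 Introduction

An offline critic must avoid assigning high values to actions about which its data say little. Theory usually achieves this with a separate device. PEVI [2] subtracts a bonus computed from an inverse covariance matrix. VIPeR [3] avoids the inverse by taking the minimum of an ensemble trained on perturbed rewards.

Lee, Jeon, Kim and Kang [1] propose a simpler route. Their Kernel Value Regression (KVR) ends the critic with a Fourier layer, because kernel ridge regression (KRR) vanishes far from the data. Their analysis covers fixed frequencies and a positive ridge. It bounds the size of distant predictions, but does not compare predictions with true values. Their experiments, meanwhile, work best without a ridge and improve when the frequencies are learned. They also note that the method depends on the sign of the values, and leave open the design of a suitable reward transformation.

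This leads to our question: *can ordinary least-squares training of a single such critic produce a valid pessimistic value estimate?*

We show that it can, in an explicit scaling regime. When the targets are shifted upward, the output weights must grow. While they grow, gradient descent drives the phases of all training points toward zero, where the cosines peak. This erases the random frequencies inside the span of the data and leaves them untouched outside it. The surviving components lower the prediction in the directions that the data do not determine. We make three contributions.

- **A formula for the trained critic (Theorem 1).** For fixed centered features, symmetric initialization, and a large shift and bandwidth, gradient descent returns the least-squares fit minus a variance penalty. The result holds at finite width and step size, and extends to a class of heads with unit-norm features.
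- **A partial-coverage guarantee (Theorem 2).** In linear MDPs with independent transitions, we add one input coordinate per sample and run clipped fitted Q-iteration. This controls overestimation at every state-action pair. It attains the $d/\sqrt N$ dependence of VIPeR without an ensemble, perturbed rewards or a ridge term.
- **A separation from fixed kernels (Theorem 3).** No data-independent kernel, ridge and prior mean give the same fixed-design guarantee.

To our knowledge, this is the first proof that gradient descent on the unpenalized squared loss makes a single scalar critic compute an elliptical uncertainty penalty.

## 2 Preliminaries

**Offline RL.** We consider a discounted MDP with rewards in $[0,1]$. Write $H=1/(1-\gamma)$, $x=(s,a)$ and
$$(\mathcal TV)(x)=r(x)+\gamma\,\mathbb E[V(s')\mid x].$$
A stationary policy $\pi$ has return $\mathcal R(\pi)$, and $\mathbb E_\pi$ denotes expectation under its normalized discounted occupancy. The action set is finite, and its size enters no statistical bound.

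The dataset is $\{(x_i,r_i,s_i')\}_{i=1}^N$ with $N\ge2$. Given the inputs $x_1,\dots,x_N$, the pairs $(r_i,s_i')$ are drawn independently from the MDP. Throughout, $C$ denotes absolute constants and $\delta\in(0,1/2)$. The RL results use the following property of linear MDPs [6].

**Assumption 1.** There are known features $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|\le1$ such that every measurable $V$ with values in $[0,H]$ satisfies $\mathcal TV=\phi^\top\theta_V$ for some $\|\theta_V\|\le2H\sqrt d$.

**Spherical heads.** For a latent vector $z\in\mathbb R^h$, the critic is
$$f(z)=\langle w,\psi(\Xi z)\rangle,\qquad \Xi\in\mathbb R^{l\times h}.$$
We call a differentiable map $\psi$ a *spherical head* if $\|\psi(p)\|=1$ for all $p$ and, in operator norm, $D\psi$ is bounded by $1$ and is $3$-Lipschitz. With $J=D\psi(0)$, we also require $G:=J^\top J\succeq\kappa I$ for some $\kappa>0$.

The Fourier layer of KVR,
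$$\psi(p)=l^{-1/2}(\cos p_j,\ \sin p_j)_{j\le l},$$
is spherical with $G=I/l$. The rows of $\Xi$ are its frequencies. Another example, with $G=I$, is $\psi(p)=(1,p)/\sqrt{1+\|p\|^2}$, a normalization of the kind used in [10].

**Least squares.** Let $z_1,\dots,z_N$ lie in the unit ball, not all zero, and let $\hat{\mathbb E}$ denote the average over $i$. The latents are *centered* if $\hat{\mathbb E}z=0$. In that case put $\Sigma=\hat{\mathbb E}zz^\top$. Let $\mu$ be its smallest positive eigenvalue, $P$ the orthogonal projection onto its range, and $P_\perp=I-P$. The affine least-squares fit to $y\in\mathbb R^N$ with smallest slope is
$$m_y(z)=\hat{\mathbb E}y+z^\top\Sigma^+\hat{\mathbb E}[y_iz_i].$$
For affinely independent latents, $m_y$ interpolates $y$. Then $m_y(z)$ and $\|P_\perp z\|^2$ are the posterior mean and variance of the noiseless model $c+\theta^\top z$, with a flat prior on $c$ and $\theta\sim\mathcal N(0,I)$.

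## 3 Implicit Pessimism

We first characterize the trained critic. We then treat noisy targets, compare learned and frozen frequencies on an example, and state the algorithm. Proofs are in Appendix B.

### 3.1 Theoretical Analysis

One parameter $B$ sets the shift, the bandwidth and the step size. Initialize with
$$\|w_0\|\le1,\qquad b_0:=J^\top w_0\ne0,\qquad \Xi_0=B^{-2}\Omega,\qquad \Omega^\top b_0=0. \tag{1}$$
The last condition says that the initial critic has zero gradient at $z=0$.

At step $t$, the targets $y_t\in\mathbb R^N$ are transformed to $B+B^{-3}y_t$. They may depend on the past in any way. With residuals $\varepsilon_i=B+B^{-3}y_{t,i}-f_t(z_i)$, step size $\tau=B^{-3}$ and relative frequency learning rate $\eta>0$, gradient descent on $\frac12\hat{\mathbb E}\varepsilon^2$ is
$$w_{t+1}=w_t+\tau\,\hat{\mathbb E}[\varepsilon_i\psi(\Xi_tz_i)],\qquad
\Xi_{t+1}=\Xi_t+\tau\eta\,\hat{\mathbb E}[\varepsilon_iD\psi(\Xi_tz_i)^\top w_tz_i^\top]. \tag{2}$$
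Define
$$\operatorname{pen}(z)=\tfrac12\|J\Omega P_\perp z\|^2 .$$

**Theorem 1 (Gradient descent subtracts a variance penalty).** *There is an absolute constant $c_0\ge2$ with the following property. Let $\psi$ be spherical, let the latents be centered, and assume (1). Let $K\ge2$ be an upper bound on*
$$\eta,\quad \eta^{-1},\quad \kappa^{-1},\quad \mu^{-1},\quad e^{\eta/(\kappa\mu)},\quad \|b_0\|^{-1},\quad \|\Omega\|_F,\quad \sup_t\|y_t\|_\infty .$$
*Take $B\ge K^{c_0}$ and $L=\lceil2K^4B^3\log B\rceil$.*

*(a) If $L\le t\le KL$ and the targets equal $y$ during the $L$ steps preceding $t$, then*
$$\sup_{\|z\|\le1}\Big|B^3\big(f_t(z)-B\big)-\big(m_y(z)-\operatorname{pen}(z)\big)\Big|\le B^{-1/2}. \tag{3}$$

*(b) If the latents are affinely independent and the targets always equal $y$, then the parameters converge to a point of zero loss. The bound (3) holds for all $t\ge L$ and in the limit.*

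The quantity $B^3(f_t-B)$ is the prediction in the original units. When $\eta\le\kappa\mu$, the shift and the number of steps can be taken polynomial in the other listed quantities. Part (b) shows that the penalty survives training to convergence.

The mechanism can be described informally. Let $u=\langle w,\psi(0)\rangle$ and $X=\Xi P$. Centering prevents the linear part of the critic from fitting the shift, so $u$ must rise to about $B$. Because $\psi$ takes values in a sphere, this rise induces the drift $\dot X\approx-\eta u\dot u\,GX\Sigma$. The initial $X$ therefore shrinks exponentially in $B^2$, while $\Xi P_\perp$ never moves.

**Paired initialization.** For the Fourier head, (1) follows from the usual symmetrization [9]. Draw $l/2$ rows of $\Omega$ independently from $\mathcal N(0,\varsigma I)$ and use each twice. Set every entry of $w_0$ to $\pm(2l)^{-1/2}$, with opposite signs on the two copies. Then $f_0\equiv0$ and $\|b_0\|^2=1/(2l)$. We call $\varsigma$ the variance of the initialization.

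**Corollary 1.** *Use paired initialization with variance $2\rho>0$. Consider queries in the unit ball whose components $P_\perp z$ lie in a fixed subspace of dimension at most $d$. If $l\ge C(d+\log(1/\delta))$, then with probability at least $1-\delta/2$ all these queries satisfy*
$$\tfrac12\rho\|P_\perp z\|^2\le\operatorname{pen}(z)\le2\rho\|P_\perp z\|^2. \tag{4}$$
*If also $y_i=c+\theta^\top z_i$ and (3) holds, then at every such query*
$$B^3(f_t(z)-B)\le c+\theta^\top z+\frac{\|\theta\|^2}{2\rho}+B^{-1/2}.$$

The initial bandwidth thus sets the strength of pessimism.

### 3.2 Noisy Targets

The penalty vanishes on the span of the data, so by itself it does not protect against noise. We address this by giving each training sample a private input coordinate, which is switched off at prediction time. Per-sample variables are a known way to obtain a ridge fit from unregularized training [8]. Here they also produce the ridge variance.

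Let $\tilde\phi(x)=\phi(x)-\hat{\mathbb E}\phi(x_i)$, and let $\Phi$ have rows $\tilde\phi(x_i)^\top$. Put
$$\Lambda=I+\Phi^\top\Phi,\qquad \sigma^2(x)=\tilde\phi(x)^\top\Lambda^{-1}\tilde\phi(x).$$
With $e_i$ the standard basis of $\mathbb R^N$, the training and query latents are
$$z_i=\tfrac13\big(\tilde\phi(x_i),\ e_i-\mathbf 1/N\big),\qquad z(x)=\tfrac13\big(\tilde\phi(x),\ 0\big). \tag{5}$$

**Lemma 1.** *All latents in (5) lie in the unit ball. The training latents are centered and affinely independent, with $\mu\ge1/(9N)$. Moreover,*
$$m_y(z(x))=\hat{\mathbb E}y+\tilde\phi(x)^\top\Lambda^{-1}\Phi^\top y,\qquad \|P_\perp z(x)\|^2=\sigma^2(x)/9.$$

The network therefore reproduces both the ridge prediction and, up to constants, its elliptical uncertainty. The matrix $\Lambda$ appears only in the analysis.

### 3.3 Didactic Example

Take two latents $(\pm1,0)$ with targets $y=0$. Use paired rows $\omega_j$ with $l^{-1}\sum_j\omega_j\omega_j^\top=2\rho I$. If the frequencies $\xi_j=B^{-2}\omega_j$ are frozen, gradient descent converges to the kernel interpolant
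$$f(z)=B\,\frac{\sum_j\cos(\xi_j^\top z)\cos\xi_{j1}}{\sum_j\cos^2\xi_{j1}} .$$
Expanding the cosines, and using Theorem 1 for learned frequencies, gives these limits of $B^3(f-B)$ as $B\to\infty$.

| Frequencies | At $(a,b)$ | At the midpoint $(0,0)$ | At the unseen point $(0,1)$ |
|---|---|---|---|
| Frozen | $\rho(1-a^2-b^2)$ | $\rho$ | $0$ |
| Learned | $-\rho b^2$ | $0$ | $-\rho$ |

The frozen critic overestimates between the data points and does not penalize $(0,1)$. The learned critic penalizes only the unexplored direction.

### 3.4 Main Algorithm

*Shifted KVR* takes a pessimism level $\rho>0$.

**Critic.** Use the latents (5) and a Fourier head with $l=2\lceil C(d+\log(1/\delta))\rceil$. Draw a paired initialization of variance $18\rho$, independently of the data. Set
$$M=\lceil H\log N\rceil,\qquad \eta=\frac1{9lN},\qquad K=9lN+H+M+\|\Omega\|_F,\qquad B=K^{c_0},$$
and take $L$ from Theorem 1.

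**Training.** Start from $V_0=0$. For $k=1,\dots,M$:

1. Form the targets $y_i=r_i+\gamma V_{k-1}(s_i')$.
2. Run $L$ steps of (2), continuing from the current parameters.
3. Set $Q_k(x)=B^3(f(z(x))-B)$ and $V_k(s)=\operatorname{clip}_{[0,H]}\max_aQ_k(s,a)$.

**Policy.** Return a policy $\hat\pi$ that is greedy for $\bar Q=\max_{1\le k\le M}Q_k$.

In the units of the network, training is fitted Q-iteration with a target network, value clipping and the reward transformation
$$r\longmapsto(1-\gamma)B+B^{-3}r .$$
Since $\|\Omega\|_F^2$ is a scaled chi-squared variable with mean $18\rho l(d+N)$, the number of steps is polynomial in $N,d,H,\rho,\log(1/\delta)$ with high probability.

## 4 Research Q&A

**Q1. Does the implicit penalty control overestimation through Bellman backups?**

**A:** Yes, and the bound on overestimation needs no coverage. For a distribution $\nu$ on state-action pairs, let $C_\pi$ be the smallest constant such that $\mathbb E_\pi g^2\le C_\pi\mathbb E_\nu g^2$ for all affine functions $g$ of $\phi$. It is at most the usual single-policy density ratio, and can be finite when that ratio is infinite.

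**Theorem 2.** *Under Assumption 1, fix any inputs $x_1,\dots,x_N$. Put*
$$\iota=\log(dNH/\delta),\qquad \alpha=C\Big(\frac{H^2d\iota}{\rho}+H\sqrt{\frac{d\iota}{N}}\Big).$$
*With probability at least $1-\delta$, Shifted KVR satisfies:*

*(i) $Q_k(x)\le Q^{\hat\pi}(x)+H\alpha$ for all $k\le M$ and all $x$.*

*(ii) $\mathcal R(\pi)-\mathcal R(\hat\pi)\le3H\alpha+3H\rho\,\mathbb E_\pi\sigma^2$ for every stationary $\pi$.*

*Suppose the inputs are instead i.i.d. from $\nu$, and $\rho=H\sqrt{N/\bar C}$ for some $\bar C\ge1$. Then with probability at least $1-2\delta$, every $\pi$ with $C_\pi\le\bar C$ satisfies*
$$\mathcal R(\pi)-\mathcal R(\hat\pi)\le CH^2d\,\iota\sqrt{\bar C/N}.$$

**Q2. Could a well-chosen fixed kernel do the same?**

**A:** No. KRR with prior mean $Q^\circ$ returns $Q^\circ+g$, where $g$ minimizes
$$\sum_i\big(Q^\circ(x_i)+g(x_i)-r_i\big)^2+\lambda\|g\|_{\mathcal H}^2$$
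over the kernel's Hilbert space $\mathcal H$. For $\lambda=0$ we take the minimizer of least norm. Any increasing affine reward transformation can be absorbed into $Q^\circ$ without changing the greedy policy.

**Theorem 3.** *There are three states, two actions and features in $\mathbb R^3$ with the following property. Fix $n\ge1$. Choose any kernel on state-action pairs, ridge $\lambda\ge0$, prior mean and tie-breaking order. These may depend on $n$ but not on the dataset. Then there are a problem satisfying Assumption 1 with $\gamma=0$, a noiseless dataset of size $3n$ or $4n$, and a policy $\pi$ such that*
$$\mathbb E_\pi\sigma^2\le5/n\qquad\text{and}\qquad\mathcal R(\pi)-\mathcal R(\pi_{\rm KRR})\ge1/4,$$
*where $\pi_{\rm KRR}$ is greedy for the KRR estimate.*

On all these problems, Theorem 2(ii) with $\rho=\sqrt n$ bounds the loss of Shifted KVR by $C\log(n/\delta)/\sqrt n$. Theorem 3 covers frozen Fourier features at every bandwidth, as well as fixed neural tangent kernels trained to convergence.

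**Q3. What happens when the values are negative?**

**A:** Apply Theorem 1 to $-w_0$ and $-y$. It shows that training on $-B+B^{-3}y$ gives $B^3(f+B)=m_y+\operatorname{pen}$ up to $B^{-1/2}$. The penalty becomes a bonus, in agreement with the attraction to unsupported actions described in [1].

## 5 Conclusion and Limitations

A Fourier layer trained by least squares can compute its own uncertainty penalty. In our regime, the reward shift drives the computation, frequency learning carries it out, and the bandwidth sets its weight. The penalty suffices for partial-coverage offline RL in linear MDPs.

The results concern the KVR head under the stated conditions. They do not cover the implementation in [1], which trains the encoder, uses minibatch Adam, and scales rewards differently. Our phases are small, and the exponent $c_0$ is large and not optimized. The treatment of noise adds $lN$ parameters. Theorem 2 assumes conditionally independent transitions, which excludes general trajectory data. Theorem 3 does not cover kernels chosen from the dataset. We report no experiments.

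# Appendix

## A Related Work

**Pessimism in offline RL.** Guarantees with function approximation have been obtained from bonuses [2], minimization over plausible critics [16] and ensembles [3]. The last two treat model classes more general than Assumption 1. Zhang et al. [17] avoid pessimism for KL-regularized objectives, whereas we compete in unregularized return. Once the trained critic has been identified, our proof of Theorem 2 follows the standard pessimism argument of [2].

**Critic architecture and reward shifts.** Learned Fourier features were used in RL in [13, 14]. Yue et al. [5] explain the stabilizing effect of layer normalization through the neural tangent kernel. The idea that a positive reward shift makes a critic conservative is due to Sun et al. [4]. They support it with experiments and with the argument that unseen values stay near their initialization. In our regime the output rises to about $B$ on the whole unit ball, and pessimism comes from the change in the frequencies.

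**Uncertainty from random initialization.** The residual of a random function fitted to the data is a known measure of uncertainty [7, 11, 12]. Those methods use a separate predictor or an ensemble. In the kernel regime, a single network can be trained to return a posterior mean [15]. Theorem 1 shows that a spherical head performs a linear form of random network distillation internally, and subtracts the result from its own prediction.

## B Proofs and Analysis

### B.1 Proof of Theorem 1

In this subsection, $O(B^{-s})$ denotes a quantity of Euclidean or Frobenius norm at most $(K\log B)^CB^{-s}$, where $C$ is absolute and does not depend on $t$. Only finitely many such estimates occur. We choose $c_0$ so large that every hidden factor is smaller than $B^{0.1}$.

Put $T=\lceil5B^3\log B\rceil$. Then $\tau(L-T)\ge K^4\log B$ and $\tau KL=O(1)$. Note also that $\kappa,\mu\le1$.

**Step 1: geometry of the head.** Let $e=\psi(0)$ and $\chi(p)=\psi(p)-e$. Then
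$$\|\chi(p)\|\le\|p\|,\qquad\|\chi(p)-Jp\|\le\tfrac32\|p\|^2.$$
The identity $\|\psi\|=1$ and its derivative give
$$\langle e,\chi(p)\rangle=-\tfrac12\|\chi(p)\|^2,\qquad D\psi(p)^\top e=-D\psi(p)^\top\chi(p).$$
In particular $J^\top e=0$. Write $w=ue+v$ with $v\perp e$. Put $b=J^\top w=J^\top v$ and $q(p)=D\psi(p)^\top w$. Then
$$\langle w,\psi(p)\rangle=u+\langle v,\chi(p)\rangle-\tfrac u2\|\chi(p)\|^2. \tag{6}$$
Also $q(p)=D\psi(p)^\top v-uD\psi(p)^\top\chi(p)$, so
$$\|q(p)-b+uGp\|\le3\|v\|\|p\|+\tfrac92|u|\|p\|^2\le7\|p\|. \tag{7}$$
The last inequality holds whenever $\|v\|\le2$, $|u|\le2B$ and $\|p\|\le B^{-1.9}$.

**Step 2: one gradient step.** By (2), $\Xi_tP_\perp=B^{-2}\Omega P_\perp$ for all $t$. Put $X_t=\Xi_tP$. The training phases are $p_i=X_tz_i$, and $\hat{\mathbb E}p=0$. Suppose that
$$\|v_t\|\le2,\qquad|u_t|\le2B,\qquad\|X_t\|_F\le B^{-1.9}. \tag{8}$$
We drop the index $t$ and put $\Delta=B-u$. By (6),
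$$\varepsilon_i=\Delta+\zeta_i,\qquad \zeta_i=-b^\top p_i+O(B^{-2.8}).$$
Thus $\zeta_i=O(B^{-1.9})$. Centering gives $\hat{\mathbb E}\zeta=O(B^{-2.8})$ and $\hat{\mathbb E}\chi(p_i)=O(B^{-3.8})$. Since
$$\hat{\mathbb E}[\varepsilon\psi]=(\Delta+\hat{\mathbb E}\zeta)e+\Delta\hat{\mathbb E}\chi+\hat{\mathbb E}[\zeta\chi],$$
we obtain
$$w_{t+1}=w_t+\tau\Delta_te+\tau O(B^{-2.8}). \tag{9}$$

For the frequencies, write $q_i=q(p_i)$. By (7), $q_i-b=O(B^{-0.9})$. Using $\hat{\mathbb E}z=0$,
$$\begin{aligned}
\hat{\mathbb E}[\varepsilon qz^\top]&=b\,\hat{\mathbb E}[\zeta z^\top]+\Delta\hat{\mathbb E}[(q-b)z^\top]+\hat{\mathbb E}[\zeta(q-b)z^\top]\\
&=-(bb^\top+u\Delta G)X\Sigma+\Delta F+O(B^{-2.8}),
\end{aligned} \tag{10}$$
where $F=\hat{\mathbb E}[(q-b+uGp)z^\top]$ satisfies $\|F\|_F\le7\|X\|_F$.

**Step 3: collapse of the frequencies on the data span.** We prove (8) for all $t\le KL$ by induction. It holds at $t=0$. Assume that it holds at all times before $t$.

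Define
$$D_s=(1-\tau)^s(B-u_0),\qquad U_s=B-D_s.$$
The sequence $U_s$ increases from $u_0\ge-1$ toward $B$, with increments $\tau D_s\le1$. By (9), for $s\le t$,
$$u_s=U_s+O(B^{-2.8}),\qquad v_s=v_0+O(B^{-2.8}). \tag{11}$$
This proves the first two conditions of (8) at time $t$.

In (10), replacing $(u_s,\Delta_s)$ by $(U_s,D_s)$ costs $O(B^{-3.7})$. Let $U_s^+=\max(U_s,0)$. The negative part of $U_s$ is at most $1$, so its contribution can be absorbed into $F$. Hence, for $s<t$,
$$X_{s+1}=X_s-\tau\eta A_sX_s\Sigma+\tau\eta D_sF_s'+\tau O(B^{-2.8}),$$
where
$$A_s=b_sb_s^\top+U_s^+D_sG,\qquad \|F_s'\|_F\le8\|X_s\|_F.$$

On matrices with $X=XP$, the map $X\mapsto A_sX\Sigma$ is self-adjoint for the Frobenius inner product. Its eigenvalues lie between $\kappa\mu U_s^+D_s$ and $4+B(B+1)$, and the latter is at most $1/(\tau\eta)$. Therefore
$$\|X_{s+1}\|_F\le e^{g_s}\|X_s\|_F+\tau O(B^{-2.8}),\qquad g_s=\eta(U_{s+1}-U_s)(8-\kappa\mu U_s^+). \tag{12}$$

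The exponent $g_s$ is positive only when $U_s<8/(\kappa\mu)$. The increments of $U$ at these times sum to at most $8/(\kappa\mu)+2\le10/(\kappa\mu)$. So a product of the factors $e^{g_s}$ over any set of times is at most $e^{80\eta/(\kappa\mu)}\le K^{80}$. Unrolling (12) gives
$$\|X_t\|_F\le K^{81}B^{-2}+O(B^{-2.8})\le B^{-1.9},$$
which completes the induction.

Now let $T\le t\le KL$, so that $D_t\le B^{-3}$. The increments at times $s<t$ with $U_s\ge B/2$ sum to at least $B/4$. At these times $8-\kappa\mu U_s\le-\kappa\mu B/4$. The coefficient of $\|X_0\|_F$ in the unrolled recursion is thus at most $K^{80}e^{-\eta\kappa\mu B^2/16}$, where $\eta\kappa\mu\ge K^{-3}$. Together with (11), this yields
$$X_t=O(B^{-2.8}),\qquad u_t=B+O(B^{-2.8}),\qquad v_t=v_0+O(B^{-2.8}). \tag{13}$$

**Step 4: the remaining dynamics are linear regression.** For $T\le t\le KL$, put
$$\hat c_t=B^3(u_t-B),\qquad\hat\theta_t=B^3X_t^\top b_0\in\operatorname{range}P.$$
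Both are $O(B^{0.2})$. By (6), (7) and (13),
$$B^3\varepsilon_i=y_{t,i}-\hat c_t-\hat\theta_t^\top z_i+O(B^{-1.6}),\qquad q_i=b_0+O(B^{-1.8}). \tag{14}$$
Also $\langle e,\psi(p_i)\rangle=1+O(B^{-5.6})$. Substituting in (2) and using centering,
$$\begin{aligned}
\hat c_{t+1}&=\hat c_t+\tau(\hat{\mathbb E}y_t-\hat c_t)+\tau O(B^{-1.6}),\\
\hat\theta_{t+1}&=\hat\theta_t+\tau\eta\|b_0\|^2\big(\hat{\mathbb E}[y_{t,i}z_i]-\Sigma\hat\theta_t\big)+\tau O(B^{-1.6}).
\end{aligned}$$

When $y_t=y$, the unperturbed recursion has the coefficients of $m_y$ as its fixed point. It contracts on $\mathbb R\times\operatorname{range}P$ by a factor at most $1-\tau K^{-4}$, because $\eta\|b_0\|^2\mu\ge K^{-4}$ and $\tau\eta\le1$.

In part (a), the last $L-T$ steps before $t$ occur at times at least $T$ and use the targets $y$. They shrink the initial distance $O(B^{0.2})$ by a factor at least $B$, and the perturbations add $O(B^{-1.6})$. Hence
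$$\hat c_t+\hat\theta_t^\top z=m_y(z)+O(B^{-0.8})\qquad(\|z\|\le1). \tag{15}$$

**Step 5: evaluation at a query.** For $\|z\|\le1$, the phase is
$$p=X_tz+p^\circ,\qquad p^\circ=B^{-2}\Omega P_\perp z=O(B^{-2}).$$
By (1), $b_0^\top p^\circ=0$. So (13) gives
$$\langle v_t,\chi(p)\rangle=b_0^\top X_tz+O(B^{-4}).$$
Moreover $\chi(p)=Jp^\circ+O(B^{-2.8})$, and therefore
$$\tfrac{u_t}2\|\chi(p)\|^2=B^{-3}\operatorname{pen}(z)+O(B^{-3.8}).$$
Inserting these in (6) and using (15),
$$B^3(f_t(z)-B)=m_y(z)-\operatorname{pen}(z)+O(B^{-0.8}). \tag{16}$$
This proves (a).

**Step 6: convergence.** Under affine independence, $\Sigma$ has rank $N-1$ and trace at most $1$, so $N\le K+1$. Since $m_y$ interpolates and $\operatorname{pen}(z_i)=0$, (16) shows that the residual vector at time $L$ satisfies $\varepsilon^{(L)}=O(B^{-3.8})$.

Consider the parameter ball of radius $B^{-3}$ around $(w_L,\Xi_L)$. The estimates (13) hold throughout it. By (7), on this ball,
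$$\nabla_wf(z_i)=e+O(B^{-2.8}),\qquad\nabla_\Xi f(z_i)=b_0z_i^\top+O(B^{-1.8}).$$
Also, the parameter gradient of $f(z)$ is $O(1)$ for every $\|z\|\le1$.

A step from a point of the ball has length $\tau O(1)\|\varepsilon^{(t)}\|$. If it ends in the ball, the mean value theorem gives
$$\varepsilon^{(t+1)}=(I-\tau\Theta)\varepsilon^{(t)}+\tau O(B^{-1.8})\|\varepsilon^{(t)}\|,\qquad
\Theta_{ij}=\frac{1+\eta\|b_0\|^2z_i^\top z_j}{N}.$$
The eigenvalues of $\Theta$ are $1$ and $\eta\|b_0\|^2$ times the $N-1$ positive eigenvalues of $\Sigma$. They lie in $[K^{-4},K]$, so
$$\|\varepsilon^{(t+1)}\|\le(1-\tau K^{-4}/2)\|\varepsilon^{(t)}\|.$$

The total length of the steps up to and including a first exit would therefore be $O(B^{-3.8})$. This is less than the radius, so no exit occurs. The path has finite length, the parameters converge, and the residual tends to zero. After time $L$, each $f_t(z)$ changes by $O(B^{-3.8})$, so (16) persists. ∎

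### B.2 Proof of Corollary 1

We use the following bound [18, Corollary 5.35]. With probability at least $1-2e^{-s^2/2}$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+s$ of $\sqrt n$.

With $n=l/2$ distinct rows $\omega_j$,
$$\operatorname{pen}(z)=\frac1{2n}\sum_{j\le n}(\omega_j^\top P_\perp z)^2.$$
Restrict the rows to the given subspace and take $s=\sqrt{2\log(4/\delta)}$. For large $C$ we have $\sqrt d+s\le\sqrt n/4$, which gives (4).

For affine targets, $m_y(z)=c+\theta^\top Pz$. The overestimate is then at most
$$\|\theta\|\|P_\perp z\|-\tfrac\rho2\|P_\perp z\|^2+B^{-1/2}\le\frac{\|\theta\|^2}{2\rho}+B^{-1/2}.\qquad∎$$

### B.3 Proof of Lemma 1

Centering is immediate, and all squared norms are at most $5/9$. The training Gram matrix is
$$\tfrac19\big(\Phi\Phi^\top+I-\mathbf 1\mathbf 1^\top/N\big).$$
It annihilates $\mathbf 1$ and is at least $I/9$ on $\mathbf 1^\perp$. This gives affine independence and the bound on $\mu$.

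The span of the training latents is $\{(\Phi^\top a,a):a\perp\mathbf 1\}$. Completing the square shows that
$$\sigma^2(x)=\min_{a\in\mathbb R^N}\ \|\tilde\phi(x)-\Phi^\top a\|^2+\|a\|^2, \tag{17}$$
with minimizer $a=\Phi\Lambda^{-1}\tilde\phi(x)$. This minimizer is orthogonal to $\mathbf 1$. Hence $Pz(x)=\sum_ia_iz_i$ and $\|P_\perp z(x)\|^2=\sigma^2(x)/9$. Finally, $m_y$ interpolates, so
$$m_y(z(x))=\hat{\mathbb E}y+\sum_ia_i(y_i-\hat{\mathbb E}y)=\hat{\mathbb E}y+a^\top y.\qquad∎$$

### B.4 Proof of Theorem 2

Write $m_y(x)$ and $\operatorname{pen}(x)$ for the values at $z(x)$.

**The trained critic.** The vector $P_\perp z(x)$ is linear in $\tilde\phi(x)\in\mathbb R^d$. Apply Corollary 1 with $9\rho$ in place of $\rho$. With probability at least $1-\delta/2$,
$$\tfrac12\rho\sigma^2\le\operatorname{pen}\le2\rho\sigma^2\quad\text{everywhere}.$$
Condition on such an $\Omega$. The function $\operatorname{pen}$ is now fixed, since it does not depend on rewards or next states.

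All targets lie in $[0,H]$, and $\eta\le\kappa\mu$. Our choice of $K$ therefore meets the conditions of Theorem 1(a), which applies at the times $kL$ for $k\le M$. If $y^k$ denotes the targets of round $k$, then
$$\|Q_k-m_{y^k}+\operatorname{pen}\|_\infty\le B^{-1/2}\le1/N. \tag{18}$$

**Uniform concentration.** We have $\|\Lambda^{-1}\Phi^\top y^k\|\le\|y^k\|\le H\sqrt N$. So for $k\ge1$, the function $V_k$ is within $1/N$ of the class
$$\Big\{s\mapsto\operatorname{clip}_{[0,H]}\max_a\big(c+\theta^\top\tilde\phi(s,a)-\operatorname{pen}(s,a)\big):\ |c|\le H,\ \|\theta\|\le H\sqrt N\Big\}.$$
Discretizing $(c,\theta)$ gives a sup-norm $1/N$-net of this class of size at most $e^{Cd\iota}$. Add $V_0=0$ to the net.

Define $\zeta_i^V=r_i+\gamma V(s_i')-\mathcal TV(x_i)$. Let $\Pi$ be the orthogonal projection in $\mathbb R^N$ onto the span of $\mathbf 1$ and the columns of $\Phi$. For a fixed $V$ in the net and a fixed unit vector $a$, Hoeffding's inequality gives
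$$\Pr(|a^\top\zeta^V|>s)\le2e^{-2s^2/H^2}.$$
The unit sphere of $\operatorname{range}\Pi$ has a $1/2$-net with at most $5^{d+1}$ points. By a union bound, with probability at least $1-\delta/2$, we have $\|\Pi\zeta^V\|\le CH\sqrt{d\iota}$ for every $V$ in the net. Moving $V$ by $2/N$ changes $\zeta^V$ by at most $4/\sqrt N$ in norm. The bound therefore holds for all $V_k$, with a larger constant.

**Bellman errors.** Put $V=V_{k-1}$. Lemma 1 and Assumption 1 give
$$m_{y^k}(x)-\mathcal TV(x)=\hat{\mathbb E}\zeta^V+\tilde\phi(x)^\top\Lambda^{-1}(\Phi^\top\zeta^V-\theta_V).$$
Both $\sqrt N|\hat{\mathbb E}\zeta^V|$ and $\|\Lambda^{-1/2}\Phi^\top\zeta^V\|$ are at most $\|\Pi\zeta^V\|$. With $\beta=CH\sqrt{d\iota}$, the right side is thus at most $\beta/\sqrt N+\beta\sigma(x)$ in absolute value.

Choose the constant in $\alpha$ so that $\alpha\ge2\beta/\sqrt N+\beta^2/(2\rho)$. Using (18) and $\beta\sigma\le\beta^2/(2\rho)+\rho\sigma^2/2$, we get
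$$-\alpha-3\rho\sigma^2\ \le\ Q_k-\mathcal TV_{k-1}\ \le\ \alpha. \tag{19}$$

**Part (i).** Let $\bar V=\operatorname{clip}_{[0,H]}\max_a\bar Q$. It dominates every $V_k$, so (19) gives $\bar Q\le\mathcal T\bar V+\alpha$. With $g=\sup_s(\bar V-V^{\hat\pi})_+$, it follows that
$$\bar Q\le Q^{\hat\pi}+\gamma g+\alpha.$$
Wherever $\bar V(s)>0$, we have $\bar V(s)\le\bar Q(s,\hat\pi(s))$. Elsewhere $\bar V\le V^{\hat\pi}$. Hence $g\le\gamma g+\alpha$, so $g\le H\alpha$ and $\bar Q\le Q^{\hat\pi}+H\alpha$.

**Part (ii).** Put $g_k=(V^\pi-V_k)_+$. Since $V^\pi\le H$, we have $g_k\le(V^\pi-\max_aQ_k)_+$. The lower bound in (19) gives
$$g_k(s)\le\mathbb E_{a\sim\pi(s),\,s'}\big[\alpha+3\rho\sigma^2(s,a)+\gamma g_{k-1}(s')\big].$$
Unroll this from the initial distribution and use $\gamma^M\le1/N\le\alpha$:
$$\mathbb Eg_M(s_0)\le2H\alpha+3H\rho\,\mathbb E_\pi\sigma^2.$$
Adding $V_M-V^{\hat\pi}\le g\le H\alpha$ proves (ii).

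**Random inputs.** We use the matrix Chernoff inequality [19]. Suppose independent positive semidefinite $n\times n$ matrices have operator norms at most $R$ and expected sum $I$. Then their sum is at least $I/2$ with probability at least $1-ne^{-1/(8R)}$.

Put $\phi^+=(1,\phi)$, $n_0=\lceil16\log((d+1)/\delta)\rceil$ and $A=N\mathbb E_\nu\phi^+\phi^{+\top}+n_0I$. Apply the inequality to the matrices $A^{-1/2}\phi^+(x_i)\phi^+(x_i)^\top A^{-1/2}$ together with $n_0$ copies of $A^{-1}$, taking $R=2/n_0$. With probability at least $1-\delta$,
$$\sum_i\phi^+(x_i)\phi^+(x_i)^\top+n_0I\succeq\tfrac N2\,\mathbb E_\nu\phi^+\phi^{+\top}.$$
The function $\theta^\top\tilde\phi$ is linear in $\phi^+$, with a coefficient vector of squared norm at most $2\|\theta\|^2$. Therefore
$$\mathbb E_\pi(\theta^\top\tilde\phi)^2\le C_\pi\,\mathbb E_\nu(\theta^\top\tilde\phi)^2\le\frac{4n_0C_\pi}{N}\,\theta^\top\Lambda\theta.$$
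Summing over the columns $\theta$ of $\Lambda^{-1/2}$ gives $\mathbb E_\pi\sigma^2\le4n_0C_\pi d/N$. Substituting this and $\rho=H\sqrt{N/\bar C}$ in (ii) finishes the proof. ∎

### B.5 Proof of Theorem 3

The states are $s_\circ,s_+,s_-$ and the actions are $1,2$. For $t\in[0,1]$, define a problem with $\gamma=0$ as follows.

| Pair | $\sqrt5\,\phi$ | Reward |
|---|---|---|
| $(s_\circ,1)$, $(s_\circ,2)$ | $e_1$ | $1/2$ |
| $(s_+,2)$, $(s_-,2)$ | $e_2$ | $1/4$ |
| $(s_+,1)$ | $e_3$ | $t$ |
| $(s_-,1)$ | $2e_1-e_3$ | $1-t$ |

Assumption 1 holds with parameter $\sqrt5\,(1/2,1/4,t)$. The initial state will be $s_+$ or $s_-$.

Let $\mathcal D$ contain $n$ samples of each of $(s_\circ,1)$, $(s_+,2)$ and $(s_-,2)$. Let $\mathcal D_t$ add $n$ samples of $(s_+,1)$ with label $t$. As an input to regression, $\mathcal D_t$ is defined for every real $t$.

By (17), $\sigma^2(x)\le\|a\|^2$ whenever $\phi(x)=\sum_ia_i\phi(x_i)$ with $\sum_ia_i=1$. Thus $\sigma^2\le5/n$ at every pair under $\mathcal D_t$, and $\sigma^2(s_\pm,2)\le1/n$ under $\mathcal D$.

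Suppose the theorem fails. Let $I_\pm$ be the set of real $t$ for which KRR on $\mathcal D_t$ selects action $1$ at $s_\pm$. The estimate is affine in $t$ and ties follow a fixed order. So each $I_\pm$ is empty, a half-line, or all of $\mathbb R$. A loss below $1/4$ on $\mathcal D_0$, $\mathcal D_{1/2}$ and $\mathcal D_1$ requires
$$\tfrac12\in I_+\cap I_-,\qquad0\notin I_+,\qquad1\notin I_-.$$
Hence $I_+\supseteq[\frac12,\infty)$ and $I_-\supseteq(-\infty,\frac12]$, so $I_+\cup I_-=\mathbb R$.

Let $t^*$ be the prediction at $(s_+,1)$ of KRR on $\mathcal D$. Adding samples labelled with the current prediction does not change the fit. Indeed, the added loss is nonnegative and vanishes at the old solution. The old solution therefore remains a minimizer, and every new minimizer is an old one. This argument also covers the least-norm solution for $\lambda=0$.

The fits on $\mathcal D$ and $\mathcal D_{t^*}$ thus coincide. Since $t^*\in I_+\cup I_-$, KRR on $\mathcal D$ selects action $1$ at $s_+$ or at $s_-$. Start from that state. The dataset $\mathcal D$ is consistent with every $t\in[0,1]$, so we may choose $t\in\{0,1\}$ to give this action reward $0$. The policy that plays action $2$ earns $1/4$ and has $\mathbb E_\pi\sigma^2\le1/n$. This is a contradiction. ∎
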